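# Sharp comparison theorems for the preconditioned SOR iterative method for L-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be an irreducible L-matrix of order $n$ with unit diagonal. We precondition it by $I+S$, where $S$ has superdiagonal entries $-a_{i,i+1}/\alpha_i$ with $\alpha_i\ge1$ and $a_{i,i+1}a_{i+1,i}<\alpha_i$. For $0<w\le1$, the known comparison theorems give the direction in which the spectral radius of the SOR method moves. We bound the size of the move from below, with optimal constants that do not depend on $n$. When the spectral radius is $1$ and $0<w<1$, we compare the subdominant eigenvalues instead. For fixed $w$, the worst ratio of the preconditioned to the original spectral gap is $(2\pi^2+o(1))(1-w)/n^2$ as $n\to\infty$.

**Key-Words:** Preconditioner; L-matrix; SOR method; Gauss-Seidel method; Spectral radius; Singular system

## 1 Introduction

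Consider the linear system

$$Ax=b,\qquad A=I-L-U\in R^{n\times n},\quad n\ge2, \tag{1}$$

where $L$ and $U$ are strictly lower and strictly upper triangular. The SOR method comes from the splitting $A=M-N$ with $M=w^{-1}I-L$ and $N=(w^{-1}-1)I+U$. Its iterative matrix is

$$L_w=M^{-1}N=(I-wL)^{-1}[(1-w)I+wU], \tag{2}$$

and $w=1$ gives the Gauss-Seidel method.

The same method can be applied to $(I+S)Ax=(I+S)b$, where

$$S=\begin{bmatrix}0&s_1&&\\&0&\ddots&\\&&\ddots&s_{n-1}\\&&&0\end{bmatrix},\qquad s_i=-\frac{a_{i,i+1}}{\alpha_i},\quad \alpha_i\ge1 .$$

Write $\bar L_w$ for the resulting iterative matrix. The choice $\alpha_i=1$ is due to Gunawardena, Jain and Snyder [2], and parameters were studied in [3, 4].

Wu, Li and Huang [1, Theorems 1 and 2] consider $0<w\le1$ and L-matrices with $a_{1n}\ne0$ and all $a_{i+1,i}\neq0$. They assume that the numbers

$$d_i=\frac{a_{i,i+1}a_{i+1,i}}{\alpha_i},\qquad i=1,\dots,n-1,$$

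are less than $1$ and not all zero. They show that $\rho(\bar L_w)$ is less than, equal to or greater than $\rho(L_w)$ according as $\rho(L_w)$ is less than, equal to or greater than $1$. The most general results of this type that we know are those of Wang and Song [5] and Song [6], which cover the AOR method and general nonnegative preconditioners.

These theorems leave two questions open. First, they do not say how large the gain is. Second, when both spectral radii equal $1$, as for Markov chains, the speed is governed by the subdominant eigenvalues, which they do not compare. For this case, [2] treats tridiagonal matrices, and [7] proves convergence for certain parameters. The usual comparison of splittings fails for singular matrices [8], and the substitutes in [9, 10] need additional order hypotheses.

In this paper we answer both questions for irreducible L-matrices with $d_i<1$. Put $d_0=d_n=0$ and

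$$\delta=\max_{1\le i\le n}(1-d_{i-1})(1-d_i). \tag{3}$$

Thus $\delta<1$ exactly when no two consecutive terms of $d_0,\dots,d_n$ vanish. For $0<w\le1$, $\delta<1$ and $\rho(L_w)<1$, Theorem 1 gives the least upper bound for $\rho(\bar L_w)$ in terms of $w$, $\delta$ and $\rho(L_w)$. It implies $\rho(\bar L_w)\le\rho(L_w)^{1/\delta}$. It also gives the optimal constant in the divergent case. Theorems 2 and 3 treat $\rho(L_w)=1$ with $0<w<1$. There preconditioning can shrink the spectral gap, and we find the asymptotically exact worst case.

## 2 Preliminaries

Inequalities between matrices or vectors are entrywise. The vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the maximum norm.

**Definition 1** [11] A matrix is an L-matrix if its diagonal entries are positive and its other entries are nonpositive.

**Definition 2** [12] A matrix is irreducible if its directed graph is strongly connected.

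**Definition 3** [13] For a matrix $T$ with $\rho(T)=1$, $\gamma(T)$ is the largest modulus of an eigenvalue different from $1$. We call $1-\gamma(T)$ the spectral gap.

**Lemma 1** [12, 13] Let $B\ge0$. Then $\rho(B)$ is an eigenvalue with a nonnegative eigenvector. If $B$ is irreducible, this eigenvalue is simple and has positive left and right eigenvectors. If $x>0$ and $Bx\le cx$ (respectively $Bx\ge cx$), then $\rho(B)\le c$ (respectively $\rho(B)\ge c$).

**Lemma 2** (Dmitriev and Dynkin [14]; see also [15]) Every eigenvalue $\xi$ of a stochastic matrix of order $n\ge2$ satisfies $\operatorname{Re}(1-\xi)\ge|1-\xi|\sin(\pi/n)$.

For $0<w\le1$ and $\xi\ne1-w$ put

$$p(\xi)=\frac{w\xi}{\xi-1+w},\qquad q(\xi)=\frac{w}{\xi-1+w}.$$

On $(1-w,\infty)$, the function $p\ge w$ is nonincreasing and $q$ is strictly decreasing. Hence

$$\Phi(\xi)=\frac1{p(\xi)q(\xi)}=\frac{(\xi-1+w)^2}{w^2\xi}$$

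is strictly increasing there, with $\Phi(1)=1$. We set $\Phi(1-w)=0$. This is the function in Young's eigenvalue relation [11], but no consistent ordering will be assumed.

The next lemma is the device used in [12] for the Stein-Rosenberg theorem.

**Lemma 3** Let $D-L-U$ be an L-matrix of order $n\geq 2$ with diagonal $D$. Let $T$ be its SOR iterative matrix, where $0<w\le1$. Then $T\ge(1-w)I$, and:

(i) if $\xi>1-w$, $v>0$ and $v^T(D-p(\xi)L-q(\xi)U)\ge0$, then $\rho(T)\le\xi$;

(ii) if $D-L-U$ is irreducible, then $\rho(T)$ is the unique $\xi>1-w$ such that $\rho\big(D^{-1}(p(\xi)L+q(\xi)U)\big)=1$.

**Proof:** The first claim follows from $(I-wD^{-1}L)^{-1}\ge I$. The SOR splitting satisfies

$$q(\xi)(\xi M-N)=D-p(\xi)L-q(\xi)U. \tag{4}$$

(i) Suppose $\xi'=\rho(T)>\xi$, and let $x\ge0$ be a corresponding eigenvector. By (4),

$$0\le v^T(D-p(\xi)L-q(\xi)U)x=-(p(\xi)-p(\xi'))v^TLx-(q(\xi)-q(\xi'))v^TUx .$$

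Hence $Ux=0$. Then $(D-p(\xi')L)x=0$, so $x=0$, a contradiction.

(ii) The spectral radius in question is continuous in $\xi$ and tends to $0$ as $\xi\to\infty$. It tends to $\infty$ as $\xi\downarrow1-w$, because the graph has a cycle and every cycle uses an entry of $U$. Any $\xi$ at which it equals $1$ is an eigenvalue of $T$ by (4), and equals $\rho(T)$ by (i) and Lemma 1. □

## 3 The preconditioned SOR iterative method

Throughout this section we assume:

**(H)** $A=I-L-U$ is an irreducible L-matrix, and $\alpha_i\ge1$, $d_i<1$ for $i=1,\dots,n-1$.

Put $l_i=-a_{i+1,i}$, so that $d_i=s_il_i$, and let $C=\operatorname{diag}(d_1,\dots,d_n)$. Split $\bar A=(I+S)A=\bar D-\bar L-\bar U$ into its diagonal and triangular parts. Then $\bar L_w=\bar M^{-1}\bar N$, where $\bar M=w^{-1}\bar D-\bar L$ and $\bar N=(w^{-1}-1)\bar D+\bar U$. Direct multiplication gives

(E1) $\bar D=I-C$, $\quad\bar L=L+SL-C\ge L$, $\quad\bar U=U-S+SU\ge0$;

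(E2) $(I+S)M-\bar M=(I+S)N-\bar N=E$, where $E=w^{-1}(S+(1-w)C)$;

(E3) $p\bar L+q\bar U=(I+S)(pL+qU)-pC-qS$ for all scalars $p,q$.

In particular, $\bar A$ is an L-matrix. The following scalar inequalities will be used to construct a test vector.

**Lemma 4** Let $p\ge1$, $q>1$, $1\le r\le R$ and $0<\varepsilon<1$ satisfy

$$1-pq\varepsilon=\frac{1-\varepsilon}{rR},\qquad 1-p\varepsilon\ge\frac{1-\varepsilon}{r}. \tag{5}$$

Put $u(d)=R^{-1}+(1-R^{-1})\min\{d/\varepsilon,1\}$. Let $d,d'\in[0,1)$ satisfy $pqd\le1$ and $(1-d)(1-d')\le1-\varepsilon$. Then $u=u(d)$ and $u'=u(d')$ satisfy

(a) $R(u-pqd)\le1-d$;

(b) $r(u-pqd)\le(1-d)u'$;

(c) $u-pqd\le u'(u-pd)$.

**Proof:** First let $d\ge\varepsilon$, so that $u=1$. The expressions $1-pqd-(1-d)/(rR)$ and $1-pqd-(1-pd)/R$ decrease in $d$, and by (5) they are nonpositive at $d=\varepsilon$. Since $u'\ge1/R$ and $1-pd\ge0$, (a)–(c) follow.

Now let $d=x\varepsilon$ with $0\le x<1$. Write $c=1-\varepsilon$ and $[a,b]=(1-x)a+xb$. The hypothesis on $d'$ gives $\min\{d'/\varepsilon,1\}\ge(1-x)/(1-d)$. Together with (5), this yields

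$$1-d=[1,c],\qquad (1-d)u'\ge\Big[1,\frac cR\Big],\qquad u-pqd=\Big[\frac1R,\frac c{rR}\Big],\qquad u-pd\ge\Big[\frac1R,\frac cr\Big].$$

Claims (a) and (b) follow by comparing endpoints. Claim (c), multiplied by $1-d$, follows from

$$\Big[1,\frac cR\Big]\Big[\frac1R,\frac cr\Big]-[1,c]\Big[\frac1R,\frac c{rR}\Big]=x(1-x)\,c\,\Big(\frac1r-\frac1R\Big)\Big(1-\frac1R\Big)\ge0.\qquad\square$$

**Theorem 1** Assume (H) and $0<w\le1$. Let $\lambda=\rho(L_w)$ and $\bar\lambda=\rho(\bar L_w)$, and let $\delta$ be given by (3). Then

(1) $1-\Phi(\bar\lambda)\ge\delta^{-1}(1-\Phi(\lambda))$, if $\lambda<1$;

(2) $\bar\lambda=1$, if $\lambda=1$;

(3) $\bar\lambda-1\ge(1-w+w\delta^{-1})(\lambda-1)$, if $\lambda>1$.

For each $w$ and each $\delta\in(0,1)$, these constants are the best possible over matrices of all orders, even when all $\alpha_i=1$. In (1) this remains true when $\lambda$ is prescribed.

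**Proof:** Optimality is shown in Examples 1 and 2 of Section 4. Below, terms involving a vector component with index outside $1,\dots,n$ are omitted.

Put $p=p(\lambda)$ and $q=q(\lambda)$. By Lemmas 1 and 3 there are $x,y>0$ with

$$(pL+qU)x=x,\qquad y^T(pL+qU)=y^T. \tag{6}$$

The $2\times2$ principal submatrices of $pL+qU$ have spectral radius at most $1$. Hence

$$pq\,d_i\le1\ \text{ for all } i,\qquad \Phi(\lambda)\ge d_1\ge1-\delta. \tag{7}$$

*Cases (2) and (3).* As in [1, 6], (E2) gives

$$(\lambda\bar M-\bar N)x=(1-\lambda)Ex. \tag{8}$$

Thus $\bar L_wx=\lambda x+(\lambda-1)\theta$, where $\theta=\bar M^{-1}Ex\ge0$. By Lemma 1 this proves (2), and also (1) when $\delta=1$.

Row $i$ of $\bar M\theta=Ex$ gives

$$(1-d_i)\theta_i\ge s_ix_{i+1}+wl_{i-1}\theta_{i-1}.$$

By (6), $x_{i+1}\ge wl_ix_i$. By row $i-1$, $\theta_{i-1}\ge s_{i-1}x_i/(1-d_{i-1})$. Therefore

$$\frac{\theta_i}{x_i}\ge\frac w{1-d_i}\Big(d_i+\frac{d_{i-1}}{1-d_{i-1}}\Big)=w\Big(\frac1{(1-d_{i-1})(1-d_i)}-1\Big)\ge w(\delta^{-1}-1),$$

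and Lemma 1 proves (3).

*Case (1), choice of parameters.* Let $\lambda<1$ and $\delta<1$. Then $p\ge1$ and $q>1$. Since $\bar\lambda$ and $\delta$ are continuous in the $\alpha_i$, we may assume that all $\alpha_i>1$.

Fix $0<\varepsilon<1-\delta$. By (7) there is a $\xi\in(1-w,\lambda)$ with

$$(1-\varepsilon)(1-\Phi(\xi))=1-\Phi(\lambda). \tag{9}$$

It suffices to prove $\bar\lambda\le\xi$ and then let $\varepsilon\uparrow1-\delta$.

Write $p(\xi)=rp$ and $q(\xi)=Rq$. Then $r\ge1$ and $R/r=\lambda/\xi>1$. Equation (9) says that $(1-\varepsilon)\Phi(\xi)=\Phi(\lambda)-\varepsilon$, and multiplying by $pq$ gives the equality in (5). Next,

$$\frac{1-1/p(\zeta)}{1-\Phi(\zeta)}=\frac{w(1-w)}{\zeta-(1-w)^2}$$

is nonincreasing for $\zeta\in(1-w,1)$. So (9) gives $(1-\varepsilon)(1-1/(rp))\ge1-1/p$, which is the inequality in (5).

Lemma 4 therefore applies to each pair $(d,d')=(d_i,d_{i+1})$, $1\le i<n$. Put $u_i=u(d_i)$. Since $d_1>\varepsilon$ and $d_n=0$, we have $u_1=1$ and $u_n=1/R$.

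*The test vector.* Define recursively

$$z_1=0,\qquad u_iv_i=y_i-qz_i,\qquad z_{i+1}=s_iv_i,$$

so that $z^T=v^TS$. We claim that

$$v_i>0,\qquad u_iv_i\ge pl_iy_{i+1},\qquad v_i+z_i\le y_i. \tag{10}$$

For $i=1$ this follows from $v_1=y_1$ and (6). Assume (10) for some $i<n$. Then $z_{i+1}\le s_iy_i$, while (6) gives

$$y_{i+1}\ge q\alpha_is_iy_i+pl_{i+1}y_{i+2}.$$

Since $\alpha_i>1$ and $y_{i+1}>0$, the first two claims hold for $i+1$.

For the third, the number $G=z_{i+1}/y_{i+1}$ lies between $pd_i/u_i$ and $1/q$, and

$$\frac{v_{i+1}+z_{i+1}}{y_{i+1}}=\frac{1-qG}{u_{i+1}}+G .$$

This affine function of $G$ equals $1/q<1$ at $G=1/q$. By Lemma 4(c), it is at most $1$ at $G=pd_i/u_i$. This proves (10).

*Verification.* By (E3), component $i$ of $v^T(\bar D-rp\bar L-Rq\bar U)$ is

$$F_i=(1-d_i+rpd_i)v_i+Rqz_i-\big[(v+z)^T(rpL+RqU)\big]_i .$$

In the last bracket, row $i+1$ contributes $rpl_iv_{i+1}+rpd_iv_i$. By (6), (10) and $r\le R$, the other rows contribute at most $R(y_i-pl_iy_{i+1})$. Hence

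$$F_i\ge(1-d_i-Ru_i)v_i+pl_i(Ry_{i+1}-rv_{i+1}).$$

For $i=n$ the right side is $0$. For $i<n$ put $\eta=pl_iy_{i+1}$. Then $pqd_iv_i\le\eta\le u_iv_i$, by $v_{i+1}>0$ and (10), and the right side equals

$$(1-d_i-Ru_i)v_i+R\eta-\frac r{u_{i+1}}(\eta-pqd_iv_i).$$

This is affine in $\eta$. It is nonnegative at $\eta=pqd_iv_i$ by Lemma 4(a), and at $\eta=u_iv_i$ by Lemma 4(b). Thus all $F_i\ge0$, and Lemma 3(i) gives $\bar\lambda\le\xi$. □

**Remark 1** The hypotheses of [1] imply (H), and the strict inequalities of [1] are recovered even when $\delta=1$. For $n=2$ those hypotheses force $\delta<1$. For $n\ge3$ they make $\bar A$ irreducible and $E\neq0$. If $\bar\lambda=\lambda$, multiplying (8) by a positive left null vector of $\bar\lambda\bar M-\bar N$ then gives $\lambda=1$.

**Corollary 1** Assume (H), $0<w\le1$ and $\lambda<1$. Then

$$\bar\lambda\le1-\frac{1-\lambda}\delta\le\lambda^{1/\delta}.$$

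**Proof:** We have $w^2(1-\Phi(\xi))=(1-\xi)\big(1-(1-w)^2/\xi\big)$, where the last factor is read as $1$ if $w=1$. This factor is positive and nondecreasing on $[1-w,1]$. Since $\bar\lambda\le\lambda$, Theorem 1 gives the first inequality. The second is Bernoulli's inequality. □

So the asymptotic number of sweeps is multiplied by at most $\delta$. For $w=1$ we have $\Phi(\xi)=\xi$, and cases (1) and (3) merge.

**Corollary 2** Under (H), the Gauss-Seidel matrices satisfy $(1-\rho(\bar L_1))/(1-\rho(L_1))\ge1/\delta$ whenever $\rho(L_1)\ne1$.

We now study case (2). For the rest of this section let $\rho(L_w)=1$ and $0<w<1$.

By (6), $Ax=0$ for some $x>0$. A positive diagonal similarity preserves (H) and the spectra of both iterative matrices, so we may take $x=\mathbf 1$. Then $J=L+U$, $L_w$ and $\bar L_w$ are stochastic. The eigenvalue $1$ of each is semisimple with eigenspace $\ker A$, hence simple. Choose $y>0$ with $y^TA=0$ and $y^TN\mathbf 1=1$. Then $\mu^T=y^TM=y^TN$ is the stationary distribution of $L_w$. Also

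$$\frac{1-w}{w}\mathbf 1\le N\mathbf 1\le\frac1w\mathbf 1,\qquad S\mathbf 1\le\mathbf 1 .$$

By Lemma 3, any eigenvalue of $L_w$ or $\bar L_w$ has the form $\nu=1-w+w\xi$, where $\xi$ is an eigenvalue of a stochastic matrix. Since $|\nu|^2\le1-2w(1-w)\operatorname{Re}(1-\xi)$, Lemma 2 gives

$$1-|\nu|\ge(1-w)\sin(\pi/n)\,|1-\nu|. \tag{11}$$

Thus $g=1-\gamma(L_w)$ is positive. From $(1-w)^n=\det L_w\le\gamma(L_w)^{n-1}$ and Bernoulli's inequality,

$$g\le\frac{nw}{n-1}\le2w. \tag{12}$$

**Lemma 5** For $t>0$ we have $t(A+tM)^{-1}\ge\varphi(t)\mathbf 1y^T$, where $\varphi(t)=(1+t/g)^{1-n}$.

**Proof:** Write $T=L_w$, with eigenvalues $1,\lambda_2,\dots,\lambda_n$. Entry $(i,j)$ of $\operatorname{adj}(\xi I-T)$ is a sum over the simple paths from $i$ to $j$. Each term is the product of the entries of $T$ along the path, times $\det(\xi I-T')$, where $T'$ is the principal submatrix on the remaining vertices. Since $\rho(T')\le1$, these determinants are nonnegative and nondecreasing for $\xi\ge1$. Hence

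$$\operatorname{adj}((1+t)I-T)\ge\operatorname{adj}(I-T)=\prod_{k\ge2}(1-\lambda_k)\,\mathbf 1\mu^T .$$

Since $|1-\lambda_k|\ge g$, we also have

$$0<\det((1+t)I-T)=t\prod_{k\ge2}|1+t-\lambda_k|\le\frac t{\varphi(t)}\prod_{k\ge2}(1-\lambda_k).$$

Divide, and multiply on the right by $M^{-1}\ge0$. □

**Lemma 6** Every eigenvalue $\nu\ne1$ of $\bar L_w$ satisfies $|1-\nu|\ge g/(6n)$.

**Proof:** The function $(A+tM)^{-1}$ has a simple pole at $t=0$ with residue $\mathbf 1y^T$. So the limit

$$X=\lim_{t\downarrow0}\big[(A+tM)^{-1}-t^{-1}\varphi(t)\mathbf 1y^T\big]$$

exists, and $X\ge0$ by Lemma 5. Using $(A+tM)\mathbf 1=tN\mathbf 1$, we find

$$XA=I-\mathbf 1\mu^T,\qquad XN\mathbf 1=\frac{n-1}g\mathbf 1 .$$

(The rows of $X$ are exit frequencies in the sense of Lovász and Winkler [16].)

Put $Y=X+\mathbf 1\mu^T(I-S)^{-1}$. Then $Y(I-S)=I+X(J-S)\ge0$, and therefore

$$Z=Y(I+S)^{-1}=Y(I-S)(I-S^2)^{-1}\ge0 .$$

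We have $Z\bar A=YA=I-\mathbf 1c^T$ for some vector $c$. By (E2) and (12),

$$Z\bar N\mathbf 1\le YN\mathbf 1\le\Big(\frac{n-1}g+\frac nw\Big)\mathbf 1\le\frac{2n+1}g\mathbf 1 .$$

Let $\bar L_wf=\nu f$ with $\|f\|=1$. Then $\nu\bar Af=(1-\nu)\bar Nf$, so

$$|\nu|\,\|f-(c^Tf)\mathbf 1\|\le\frac{2n+1}g|1-\nu| .$$

The stationary distribution of $\bar L_w$ annihilates $f$. Hence $|c^Tf|\le\|f-(c^Tf)\mathbf 1\|$, and so this norm is at least $1/2$. Thus $1-|1-\nu|\le|\nu|\le(4n+2)|1-\nu|/g$, which gives $|1-\nu|\ge g/(4n+3)\ge g/(6n)$. □

**Theorem 2** Assume (H), $0<w<1$ and $\rho(L_w)=1$. Then

$$1-\gamma(\bar L_w)\ge\frac{1-w}{3n^2}\,\big(1-\gamma(L_w)\big)>0 .$$

**Proof:** Combine Lemma 6, (11) and $\sin(\pi/n)\ge2/n$. □

To find the exact constant, we represent the preconditioned iteration by a random walk with a clock. Let $V_0,V_1,\dots$ be the Markov chain with transition matrix $\bar D^{-1}(\bar L+\bar U)$. Let $\Gamma_1,\Gamma_2,\dots$ be independent of the chain and of each other, with $\Pr(\Gamma_k=j)=w(1-w)^j$ for $j\ge0$. Put

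$$\tau_0=0,\qquad \tau_k=\tau_{k-1}+\Gamma_k+1_{\{V_k>V_{k-1}\}} .$$

For complex $\xi$ with $|\xi|>1-w$ and any vector $f$,

$$\mathbb E_i\big[\xi^{-\tau_1}f(V_1)\big]=\big[\bar D^{-1}(p(\xi)\bar L+q(\xi)\bar U)f\big]_i . \tag{13}$$

For a set $\Omega$ of indices, let $\tau_\Omega$ be the value of $\tau_k$ at the first $k\ge0$ with $V_k\in\Omega$. Put $\tau_\Omega=\infty$ if there is no such $k$.

**Lemma 7** For each $t>0$ there is a vector $\sigma\ge0$ such that

$$\sigma^T\mathbf 1\ge\frac{(1-w)\varphi(t)}{1+nt/w},\qquad \mathbb E_i\big[(1+t)^{-\tau_\Omega}\big]\ge\sigma(\Omega):=\sum_{j\in\Omega}\sigma_j\quad\text{for all } i \text{ and }\Omega.$$

**Proof:** Let $p=p(1+t)$ and $q=q(1+t)=w/(w+t)$, so that $0<q<p<1$. Put $P=pL+qU$ and $Q=P-qS+qSP\ge0$. By (4), $I-P=q(A+tM)$. Also $I-Q=(I+qS)(I-P)$. Hence

$$\kappa:=(I-Q)\mathbf 1=qt(I+qS)N\mathbf 1>0 .$$

By Lemma 5 and $P-qS\ge q(J-S)\ge0$,

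$$(I-Q)^{-1}=\big[I+(I-P)^{-1}(P-qS)\big](I-q^2S^2)^{-1}\ge\frac{\varphi(t)}t\,\mathbf 1y^T(J-S)(I-q^2S^2)^{-1}.$$

Thus $(I-Q)^{-1}\operatorname{diag}(\kappa)\ge\mathbf 1\sigma^T$, where

$$\sigma^T=\frac{\varphi(t)}t\,y^T(J-S)(I-q^2S^2)^{-1}\operatorname{diag}(\kappa)\ge0,\qquad \sigma^T\mathbf 1=\varphi(t)\,q\,y^T(J-S)(I-qS)^{-1}N\mathbf 1 .$$

Both $q^j$ and $S^j\mathbf 1$ are nonincreasing in $j$. Chebyshev's sum inequality and $q^n\le(1+nt/w)^{-1}$ give

$$q(I-qS)^{-1}\mathbf 1\ge\Big(\frac1n\sum_{j=1}^nq^j\Big)(I-S)^{-1}\mathbf 1\ge\frac{(I-S)^{-1}\mathbf 1}{1+nt/w}.$$

The bound on $\sigma^T\mathbf 1$ now follows from $N\mathbf 1\ge\frac{1-w}w\mathbf 1$, $y^T(J-S)=y^T(I-S)$ and $y^T\mathbf 1\ge w$.

Let $\psi_i=\mathbb E_i[(1+t)^{-\tau_\Omega}]$. Then $\psi=1$ on $\Omega$. Outside $\Omega$, (13) and (E3) give

$$\psi=(C+p\bar L+q\bar U)\psi=\big((1-p)C+P-qS+SP\big)\psi\ge Q\psi .$$

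The vector $\chi=(I-Q)^{-1}\operatorname{diag}(\kappa)\mathbf 1_\Omega$ satisfies $\sigma(\Omega)\mathbf 1\le\chi\le\mathbf 1$, and $\chi=Q\chi$ outside $\Omega$. So $\psi-\chi\ge0$ on $\Omega$, and $\psi-\chi\ge Q(\psi-\chi)$ elsewhere. All row sums of $Q$ are less than $1$, so $\psi-\chi$ cannot have a negative minimum. Hence $\psi\ge\chi$. □

**Theorem 3** Fix $0<w<1$. Let $c_n(w)$ be the infimum of $(1-\gamma(\bar L_w))/(1-\gamma(L_w))$ over all $A$ of order $n$ and all $\alpha_i$ satisfying (H) and $\rho(L_w)=1$. Then

$$\lim_{n\to\infty}n^2c_n(w)=2\pi^2(1-w).$$

The limit is the same if all $\alpha_i$ are required to equal $1$.

**Proof:** The upper bound, with $\alpha_i=1$, is Example 3 of Section 4. For the lower bound, take any sequence of instances with $n\to\infty$ along which $n^2(1-\gamma(\bar L_w))/g$ has a finite limit $\Lambda$.

Let $\nu=|\nu|e^{\mathrm i\omega}$, $0\le\omega\le\pi$, be an eigenvalue of $\bar L_w$ of modulus $\gamma(\bar L_w)$. Then $1-|\nu|=O(g/n^2)$. By Lemma 6 and (11), $g/(6n)\le|1-\nu|=O(g/n)$. Consequently

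$$\omega\sim|1-\nu|\to0,\qquad 1-|\nu|=o(\omega).$$

Pass to a subsequence with $n\omega/g\to\beta\in(0,\infty)$. By (11), $\Lambda\ge(1-w)\pi\beta$. It remains to prove that $\beta\ge2\pi$.

*The eigenvector rotates along the walk.* Let $\bar L_wf=\nu f$ with $\|f\|=1$. For large $n$ we have $|\nu|^2>1-w$. By (4) and (13), $W_k=\nu^{-\tau_k}f(V_k)$ is then a martingale.

The geometric law is memoryless. So for every $h>0$, the first $\tau_k\ge h$ exceeds $h$ by an amount that is stochastically at most $1+\Gamma_1$. Let $K$ be the first $k$ with $\omega\tau_k\ge2\pi$. Then

$$1\le\mathbb E|\nu|^{-2\tau_K}\le|\nu|^{-4\pi/\omega-2}\,p(|\nu|^2)\to1 .$$

The martingale stopped at $K$ is dominated by $|\nu|^{-\tau_K}$. Suppose the starting indices satisfy $|f(V_0)|\to1$. Doob's inequality gives

$$\mathbb E\max_{k\le K}|W_k-W_0|^2\le4\big(\mathbb E|W_K|^2-|W_0|^2\big)\to0 .$$

Since also $|\nu|^{\tau_K}\to1$ in probability, we obtain

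$$\max_{k\le K}\big|f(V_k)-e^{\mathrm i\omega\tau_k}f(V_0)\big|\to0\quad\text{in probability.} \tag{14}$$

*Comparison with Lemma 7.* Fix an integer $m\ge4$ and take $t=mg/n$. By Lemma 7 and (12), $\sigma^T\mathbf 1\ge(1-w)e^{-m}/(1+2m)$.

Let $\Sigma$ be the closed sector $-2\pi/m\le\arg\zeta\le0$ of the unit disc, including the origin. Its $m$ rotations by multiples of $2\pi/m$ cover the disc. After multiplying $f$ by a root of unity, we may therefore assume that $\Omega=\{j:f_j\in\Sigma\}$ satisfies $\sigma(\Omega)\ge\sigma^T\mathbf 1/m$.

Start the walk at an index where $|f|=1$. Choose $\phi\in(0,2\pi]$ with $e^{\mathrm i\phi}f(V_0)=e^{2\pi\mathrm i/m}$, and stop when $\omega\tau_k$ first reaches or exceeds $\phi$. By (14) and the overshoot bound, there exist indices $j_n$ with $f_{j_n}\to e^{2\pi\mathrm i/m}$.

Now start the walk at $j_n$. By (14), as long as $\omega\tau_k\le2\pi(1-3/m)$, the values $f(V_k)$ approach the arc $2\pi/m\le\arg\zeta\le2\pi-4\pi/m$ of the unit circle, uniformly in probability. This arc is at positive distance from $\Sigma$. Hence $\omega\tau_\Omega>2\pi(1-3/m)$ with probability tending to $1$. Lemma 7 gives

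$$\frac{(1-w)e^{-m}}{m(1+2m)}\le\lim_{n\to\infty}(1+t)^{-2\pi(1-3/m)/\omega}=e^{-2\pi(m-3)/\beta}.$$

Take logarithms, divide by $m$ and let $m\to\infty$. This gives $\beta\ge2\pi$. □

**Remark 2** The restriction $w<1$ in the singular case is needed. For $w=1$ and $n\ge5$, Example 3 has $\gamma(\bar L_1)=1$ while $\gamma(L_1)$ is arbitrarily small.

## 4 Examples

The examples below complete the proofs of Theorems 1 and 3. In all of them $\alpha_i=1$. An arc $i\to j$ of weight $h$ means $a_{ij}=-h$, and all unlisted off-diagonal entries are zero.

In Examples 1 and 2, fix $0<w\le1$ and $0<\delta<1$, and put $d=1-\delta$ and $n=2k$ with $k\ge3$. For $j=1,\dots,k$, include an arc $2j-1\to2j$ of weight $d$ and an arc $2j\to2j-1$ of weight $1$. The further arcs make both $A$ and $\bar A$ irreducible. They leave $d_{2j-1}=d$ and $d_{2j}=0$, so (3) has the prescribed value.

**Example 1** Let $\lambda\in(1-w,1)$ satisfy $\Phi(\lambda)>d$. Add the arcs $2j-1\to2j+2$ for $j<k$ and the arc $2k-1\to2$, each of weight $h=(\Phi(\lambda)-d)\lambda^{-1/k}$.

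Eliminating the even components from $x=(p(\xi)L+q(\xi)U)x$ leaves

$$(\Phi(\xi)-d)x_{2j-1}=hx_{2j+1}\quad(j<k),\qquad(\Phi(\xi)-d)x_{2k-1}=\xi hx_1 .$$

There is a positive solution for $\xi=\lambda$, so $\rho(L_w)=\lambda$ by Lemma 3(ii).

Preconditioning deletes the arcs $2j-1\to2j$ and changes the odd diagonal entries to $\delta$. The same elimination gives $(\delta\Phi(\bar\lambda))^k=\bar\lambda h^k$, that is,

$$\delta\Phi(\bar\lambda)=(\Phi(\lambda)-d)(\bar\lambda/\lambda)^{1/k}.$$

As $k\to\infty$, $\bar\lambda$ stays away from $0$. Indeed, $\bar\lambda\ge1-w$ if $w<1$, and $\bar\lambda^{1-1/k}=h/\delta$ if $w=1$. Therefore $1-\Phi(\bar\lambda)\to(1-\Phi(\lambda))/\delta$.

By (7), the only other possible value of $\Phi(\lambda)$ in case (1) is $d$. The $2\times2$ matrix consisting of a single pair has $\Phi(\lambda)=d$ and $\bar\lambda=1-w$, which gives equality. So Theorem 1(1) is optimal for every attainable $\lambda$.

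**Example 2** Add instead the arcs $2j\to2j+2$ for $j<k$ and the arc $2k\to2$, each of weight $h>0$. Eliminating the odd components gives

$$\lambda\,(q(\lambda)h)^k=\Big(1-\frac d{\Phi(\lambda)}\Big)^k,\qquad \bar\lambda\,(q(\bar\lambda)h)^k\Big(1+\frac{p(\bar\lambda)d}\delta\Big)^k=1 .$$

Let $h\to\infty$ with $k$ fixed. Then $\lambda,\bar\lambda\to\infty$, with $\lambda^{k-1}\sim(wh)^k$ and $\bar\lambda^{k-1}\sim(wh)^k(1+wd/\delta)^k$. Hence

$$\frac{\bar\lambda-1}{\lambda-1}\to\big(1-w+w\delta^{-1}\big)^{k/(k-1)} .$$

Letting $k\to\infty$ shows that the constant in Theorem 1(3) is optimal.

**Example 3** Let $n\ge5$ and $0<\eta<1$. Take the cycle

$$1\to2\to4\to\cdots\to3\to5\to\cdots\to1 .$$

After $1$, it visits the even indices in increasing order, and then the odd indices from $3$ on in increasing order. Give $2\to4$ weight $\eta$ and the other arcs weight $1$. Add an arc $2\to1$ of weight $1-\eta$. Then (H) holds and $A\mathbf 1=0$.

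By (4), as $\eta\to0$ the characteristic polynomial of $L_w$ tends to

$$(\xi-1+w)^{n-2}(\xi-1)\big(\xi-(1-w)^2\big).$$

Hence $1-\gamma(L_w)\to w$.

The preconditioner adds row $2$ to row $1$. The graph of $\bar D^{-1}(\bar L+\bar U)$ then has just one cycle, $1\to4\to\cdots\to1$. This cycle has $n-1$ arcs of weight $1$, exactly two of which descend. By (4), every root of

$$(\nu-1+w)^{n-1}=w^{n-1}\nu^2,\qquad \nu\ne1-w,$$

is an eigenvalue of $\bar L_w$, whatever the value of $\eta$. For $w=1$ these roots are the $(n-3)$th roots of unity, which proves Remark 2.

For $w<1$, put $h=1/(n-1)$ and $\nu=1-w+we^\zeta$. The equation holds if

$$\zeta=h\big(2\pi\mathrm i+2\log(1-w+we^\zeta)\big).$$

For small $h$, the implicit function theorem gives a solution $\zeta=2\pi\mathrm ih+4\pi\mathrm iwh^2+O(h^3)$. Then $\nu\neq1$ and

$$1-|\nu|=2\pi^2w(1-w)h^2+O(h^3).$$

Letting $\eta\to0$ for each $n$, we get $c_n(w)\le(1-|\nu|)/w=(2\pi^2+o(1))(1-w)/n^2$.

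## 5 Conclusion

For irreducible L-matrices with $\alpha_i\ge1$ and $d_i<1$, each of the three cases of the comparison theorem of [1] now has a quantitative form. For $0<w\le1$ and $\delta<1$, the bounds in the convergent and divergent cases have optimal constants independent of the order. In the convergent case, preconditioning multiplies the asymptotic number of sweeps by at most $\delta$. In the singular case with fixed $0<w<1$, the preconditioned method keeps at least the fraction $(2\pi^2+o(1))(1-w)/n^2$ of the spectral gap, and no asymptotically larger fraction can be guaranteed.

## References

[1] S.L. Wu, C.X. Li, T.Z. Huang, *Improvements of preconditioned SOR iterative method for L-matrices*.

[2] A.D. Gunawardena, S.K. Jain, L. Snyder, Modified iterative methods for consistent linear systems, *Linear Algebra Appl.*, Vol. 154–156, 1991, pp. 123–143.

[3] T. Kohno, H. Kotakemori, H. Niki, M. Usui, Improving the modified Gauss-Seidel method for Z-matrices, *Linear Algebra Appl.*, Vol. 267, 1997, pp. 113–123.

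[4] W. Li, W.W. Sun, Modified Gauss-Seidel type methods and Jacobi type methods for Z-matrices, *Linear Algebra Appl.*, Vol. 317, 2000, pp. 227–240.

[5] L. Wang, Y. Song, Preconditioned AOR iterative methods for M-matrices, *J. Comput. Appl. Math.*, Vol. 226, 2009, pp. 114–124.

[6] Y. Song, On preconditioned AOR method for solving linear systems, arXiv:2002.00690, 2020.

[7] W. Li, The convergence of the modified Gauss-Seidel methods for consistent linear systems, *J. Comput. Appl. Math.*, Vol. 154, 2003, pp. 97–105.

[8] L. Kaufman, Matrix methods for queuing problems, *SIAM J. Sci. Statist. Comput.*, Vol. 4, 1983, pp. 525–552.

[9] I. Marek, D.B. Szyld, Comparison theorems for the convergence factor of iterative methods for singular matrices, *Linear Algebra Appl.*, Vol. 316, 2000, pp. 67–87.

[10] Y. Song, Semiconvergence of nonnegative splittings for singular matrices, *Numer. Math.*, Vol. 85, 2000, pp. 109–127.

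[11] D.M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, 1971.

[12] R.S. Varga, *Matrix Iterative Analysis*, Prentice-Hall, 1962.

[13] A. Berman, R.J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.

[14] N. Dmitriev, E. Dynkin, On the characteristic numbers of a stochastic matrix, *Dokl. Akad. Nauk SSSR*, Vol. 49, 1945, pp. 159–162.

[15] R.B. Kellogg, A.B. Stephens, Complex eigenvalues of a non-negative matrix with a specified graph, *Linear Algebra Appl.*, Vol. 20, 1978, pp. 179–187.

[16] L. Lovász, P. Winkler, Mixing of random walks and other diffusions on a graph, in *Surveys in Combinatorics, 1995*, Cambridge University Press, 1995, pp. 119–154.
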